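# The Embedding Dimension of Euclidean Metric Learning for Pointwise ROC Curve Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Most verification systems embed observations in a Euclidean space and declare a match when two embeddings are close. With $K$ classes, the rule that maximizes the true positive rate at a given false positive rate is instead a thresholded inner product in dimension $K$. The learning rates of Vogel, Bellet and Clémençon (2018) either assume that this rule belongs to the class being searched, or contain an unquantified bias term. We bound this bias from both sides for Euclidean distances, allowing arbitrary measurable embeddings. Under a density condition met by Gaussian classes, the dimension needed to come within $\varepsilon$ of the optimal ROC point is of order $\log(1/\varepsilon)$ for two classes, and is $(\log(1/\varepsilon))^{3+o(1)}$ for every fixed $K\ge3$. In the worst case over distributions, it grows exponentially with $K$ until it reaches a power of $1/\varepsilon$. As a by-product, the largest sphericity of an interval graph on $M$ vertices is $(\log M)^{3+o(1)}$.

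## 1. Introduction

A verification system must decide whether two observations have the same label, while keeping its false positive rate below a prescribed level $\alpha$. The usual solution is to learn a map $f$ into $\mathbb R^d$ and to accept a pair when $\|f(x)-f(x')\|$ is small. The map is linear in Mahalanobis metric learning (Xing et al., 2002). In face recognition it is a deep network with normalized outputs, so that the rule thresholds a cosine similarity (Schroff et al., 2015).

Vogel et al. (2018) gave a statistical theory of this problem, called pointwise ROC optimization, and cast distance metric learning as an instance of it. Their Theorem 1 bounds the loss in true positive rate, with $n$ training points, by $O(n^{-1/2})$ plus the bias of the class of candidate rules. Their Theorem 2 gives a faster rate under a noise assumption, provided that the optimal rule is a candidate.

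In this paper, we ask how far such guarantees can go for distance-based rules. The obstacle is that a distance always matches an observation with itself, whereas the optimal rule does not: two identical but very blurred photographs are weak evidence of a common identity. This difficulty is familiar in practice (Shi and Jain, 2019). An embedding can work around it by scattering ambiguous observations over additional dimensions. We determine how many are needed.

**A cubic law.** For every fixed $K\ge3$ and every distribution satisfying a local density condition, the smallest bias of a Euclidean rule in dimension $d$ is $\exp(-d^{1/3+o(1)})$. With two classes it is $\exp(-\Theta(d))$. Hence, already for three Gaussian classes in the plane, a polynomial learning rate requires dimension $(\log n)^{3-o(1)}$, whatever the algorithm.

**An exponential price in the number of classes.** We construct problems with $K$ balanced classes on which the inner product of the raw features is optimal, while Euclidean rules need $2^{\Omega(K)}$ dimensions to reach accuracy $2^{-O(K)}$. Thus $O(\log(1/\varepsilon))$ classes can force dimension $\varepsilon^{-\Omega(1)}$. Our upper bounds match this up to the constant in the exponent.

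Section 2 sets up the problem and reviews earlier work. Section 3 treats a fixed number of classes and Section 4 a growing one. Section 5 applies the results to Gaussian classes and to geometric representations of graphs. All proofs are given in the supplementary material.

## 2. Background and Preliminaries

We write $\mathbb I\{\cdot\}$ for an indicator and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

### 2.1. Probabilistic Framework

Let $(X,Y)$ and $(X',Y')$ be independent with law $P$, where $X$ lies in a Borel subset $\mathcal X$ of a Euclidean space and $Y\in\{1,\dots,K\}$. Let $\eta(x)\in\mathbb R^K$ be the vector of posterior class probabilities. Then
$$\eta(x,x'):=\mathbb P\{Y=Y'\mid X=x,X'=x'\}=\langle\eta(x),\eta(x')\rangle .$$
Put $p=\mathbb P\{Y=Y'\}$. We assume throughout that the law of $\eta(X,X')$ has no atom. In particular, the law of $X$ has none.

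**Optimal rules.** A rule is a measurable map $S:\mathcal X^2\to[0,1]$. Its true and false positive rates are
$$R^+(S)=\mathbb E[S(X,X')\mid Y=Y'],\qquad R^-(S)=\mathbb E[S(X,X')\mid Y\ne Y'].$$
Given $\alpha\in(0,1)$, fix a threshold $Q\in(0,1)$ for which $S^*_\alpha=\mathbb I\{\eta(x,x')\ge Q\}$ has false positive rate $\alpha$. Set $\mathrm{ROC}^*(\alpha)=R^+(S^*_\alpha)$. We call $S$ *$\varepsilon$-optimal* if $R^-(S)\le\alpha$ and $R^+(S)\ge\mathrm{ROC}^*(\alpha)-\varepsilon$.

**Excess risk.** Let $\lambda=(1-p)Q/(p(1-Q))$. Conditioning on $(X,X')$ gives the Neyman–Pearson identity
$$\mathcal E_\alpha(S):=\mathrm{ROC}^*(\alpha)-R^+(S)+\lambda\big(R^-(S)-\alpha\big)=\frac{\mathbb E\big[|\eta(X,X')-Q|\,|S-S^*_\alpha|(X,X')\big]}{p(1-Q)}.\tag{1}$$
Taking $S=0$ shows that $\lambda\le1/\alpha$. Therefore, for $\Phi\ge0$,
$$R^+(S)\ge\mathrm{ROC}^*(\alpha)-\varepsilon\ \text{ and }\ R^-(S)\le\alpha+\Phi\quad\Longrightarrow\quad\mathcal E_\alpha(S)\le\varepsilon+\Phi/\alpha .\tag{2}$$
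Lower bounds on $\mathcal E_\alpha$ thus also apply to rules that use a tolerance on the constraint, as those of Vogel et al. do. Their noise assumption NA with exponent $a$ states that $\mathbb E_{X'}|\eta(X,X')-Q|^{-a}$ is almost surely bounded by a constant.

**Euclidean rules.** Let $\mathcal M_d$ be the set of rules
$$S_f(x,x')=\mathbb I\{\|f(x)-f(x')\|\le1\},\qquad f:\mathcal X\to\mathbb R^d\ \text{measurable}.$$
We study the two quantities
$$\mathcal B_d(P)=\inf_{S\in\mathcal M_d}\mathcal E_\alpha(S),\qquad d_P(\varepsilon)=\min\{d:\ \mathcal M_d\text{ contains an }\varepsilon\text{-optimal rule}\}.$$
By (2), $\mathcal B_d(P)$ is a lower bound on the bias term in Theorem 1 of Vogel et al. for every subclass of $\mathcal M_d$. Also, $\mathcal B_d(P)>\varepsilon$ implies $d_P(\varepsilon)>d$.

**Remark 1** (Soft rules). Let $\varphi:\mathbb R_+\to[0,1]$ be nonincreasing with $\varphi(0)=1$. The rule $\varphi(\|f(x)-f(x')\|)$ is the average of the indicators of its superlevel sets, and these are pointwise limits of rules in $\mathcal M_d$. Since $\mathcal E_\alpha$ is affine, this rule also has excess risk at least $\mathcal B_d(P)$.

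### 2.2. Connections to Existing Results on Embeddings

The closest earlier work concerns finite graphs. The *sphericity* of a graph is the least $d$ for which its vertices can be placed in $\mathbb R^d$ so that the edges are exactly the pairs at distance at most 1 (Maehara, 1984). The *dot product dimension* is defined in the same way, with the condition that the inner product is at least 1 (Reiterman et al., 1989a,b; Fiduccia et al., 1998).

Complete bipartite graphs have linear sphericity (see Bilu and Linial, 2005), but their dot product dimension is linear too. The separations between the two parameters that we know of come from volume arguments. For example, stars and complete binary trees have bounded dot product dimension and logarithmic sphericity (see Bhattacharjee and Dasgupta, 2020). In our setting this argument yields $d_P(\varepsilon)=\Omega(\log(1/\varepsilon))$, which turns out to be sharp only for two classes.

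Weller et al. (2025) and Bangachev et al. (2026) study the dimension needed in retrieval, where queries and documents receive separate vectors. With two separate embeddings, exact representations by distances and by inner products need the same dimension up to an additive one (Bhattacharjee and Dasgupta, 2020). The gaps proved here are caused by using a single embedding on both sides. Arvanitakis et al. (2026) show that triplet accuracy can collapse *below* the dimension of the ground truth, whereas our lower bounds hold far above it.

Our constructions borrow two ideas. One is the equalization of norms by an extra coordinate (Bachrach et al., 2014). The other is the representation of sparse graphs by almost orthogonal vectors, including contact representations (Frankl and Maehara, 1988a,b; Reiterman et al., 1989a). Vertex-by-vertex placement for degenerate graphs also appears in Angelini et al. (2025).

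## 3. Approximation Guarantees for a Fixed Number of Classes

The optimal rule matches $x$ with itself if and only if $\|\eta(x)\|^2\ge Q$. Our lower bound only requires that observations of borderline quality occur.

**Density Assumption (DA).** *We have $Q>1/K$. Moreover, there is a probability vector $z$ with $\|z\|^2=Q$ such that the law of $\eta(X)$ dominates a positive multiple of Lebesgue measure on a neighborhood of $z$ in the hyperplane $\{v:\sum_kv_k=1\}$.*

**Theorem 1.** *Suppose that DA holds. There is a constant $C$, depending on $P$ and $\alpha$, such that for all $d\ge1$,*
$$\mathcal B_d(P)\ge\begin{cases}\exp(-Cd)&\text{if }K=2,\\[2pt] \exp\big(-Cd^{1/3}\log(2d)\big)&\text{if }K\ge3.\end{cases}$$

With two classes, the set of borderline posteriors consists of two points. With three, it contains an arc of a circle, near which the optimal rule has a tree of nested neighborhoods. The proof shows that if the embedded leaves below each node of one level have variance at least $1/2+e$, then those below each node of the next level up have variance at least $1/2+e+e^2/8$. The variance can never exceed 1, so a tree of depth $b$ forces $e=O(1/b)$ at the bottom. Placing $\exp(Cb\log b)$ separated points with so small a variance takes more than $b^3$ dimensions.

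The next result shows that both exponents are correct. It requires neither DA nor NA.

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and $t=\alpha(1-p)\varepsilon/32$. For every $P$,*
$$d_P(\varepsilon)\le\min\big\{C\,500^K\log^3(1/t),\ K+\lceil1/t\rceil\big\}.$$
*If $K=2$, then $d_P(\varepsilon)\le C\log(1/t)$. These bounds are attained by embeddings of constant norm, so they also hold for cosine similarity.*

The proof partitions $\mathcal X$ into cells in the manner of a Whitney decomposition. Coarse coordinates place every two interacting cells exactly at the decision threshold. Much smaller coordinates then break the tie according to the pairwise posterior probability.

**Corollary 1.** *Fix $P$ and $\alpha$ satisfying DA, and let the constants depend on them. As $\varepsilon\to0$, we have $d_P(\varepsilon)=\Theta(\log(1/\varepsilon))$ if $K=2$, and*
$$c\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^3\le d_P(\varepsilon)\le C\log^3(1/\varepsilon)\qquad\text{if }K\ge3 .$$
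*Suppose that $K\ge3$ and $\beta>0$, and that an algorithm returns $\hat S_n\in\mathcal M_{d_n}$ satisfying, with positive probability,*
$$R^+(\hat S_n)\ge\mathrm{ROC}^*(\alpha)-O(n^{-\beta}),\qquad R^-(\hat S_n)\le\alpha+O(n^{-\beta}).$$
*Then $d_n=\Omega\big((\log n/\log\log n)^3\big)$.*

**Remark 2** (On fast rates). Under DA, both the realizability hypothesis and the conclusion of Theorem 2 of Vogel et al. fail for every class of Euclidean rules of fixed dimension. Conversely, dimension $O(\log^3n)$ is enough to bring the bias below $1/n$. This last statement concerns approximation only, since the embedding in our Theorem 2 depends on $P$.

## 4. Scaling with the Number of Classes

Since inner products are exact in dimension $K$, one might expect that the factor $500^K$ in Theorem 2 can be replaced by a polynomial. It cannot.

**Theorem 3.** *There are absolute constants $c>0$ and $k_0$ with the following property. Let $\alpha\in(0,1/3]$, $k\ge k_0$ and $K\ge2k$. There is a distribution $P$ on $\mathbb R^k\times\{1,\dots,K\}$ with equally likely classes such that:*

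1. *$\eta(x,x')$ is an increasing affine function of $\langle x,x'\rangle$;*
2. *NA holds for every exponent $a<1$;*
3. *$\mathcal B_d(P)\ge\alpha^2\,2^{-17k}$ for all $d\le2^{ck}$.*

The mechanism differs from that of Theorem 1. The hard part of $P$ is carried by concentric spheres on which every observation matches itself by a wide margin. We show that an accurate embedding of subexponential dimension is nearly polynomial there, in both the direction and the radius. This allows us to extrapolate to the borderline radius, where a point would have to be at distance 1 from itself.

The angular step adapts the spectral method for distance graphs on spheres (Bachoc et al., 2009). Comparing the two sides of the decision boundary is in the spirit of Hatami et al. (2020). The strategy was suggested by the rationality of smooth proper holomorphic maps between balls (Forstnerič, 1989), but uses no result from that theory.

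Let $D(K,\varepsilon)$ be the supremum of $d_P(\varepsilon)$ over distributions with $K$ equally likely classes.

**Corollary 2.** *Fix $\alpha\in(0,1/3]$. For all sufficiently small $\varepsilon$ and all $2\le K\le1/\varepsilon$,*
$$\log D(K,\varepsilon)=\Theta\Big(\min\big\{K+\log\log(1/\varepsilon),\ \log(1/\varepsilon)\big\}\Big),$$
*with constants depending only on $\alpha$.*

**Remark 3** (On the constants). We have not optimized the constants, and the proof of Theorem 3 gives $c=2^{-133}$. The results identify orders of growth. They do not give useful numerical bounds at the dimensions used in current systems.

## 5. Illustrative Examples

### 5.1. Gaussian Classes

Take $K$ Gaussian classes in $\mathbb R^{K-1}$ with identity covariance and affinely independent means. The map $\eta$ is a diffeomorphism onto the open simplex, so $\eta(X)$ has a positive continuous density. Hence DA holds for every
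$$\alpha<\mathbb P\{\eta(X,X')>1/K\mid Y\ne Y'\}.$$
At such a level, the optimal rule for three Gaussians in the plane is an inner product of softmax outputs in $\mathbb R^3$. Yet all Mahalanobis distances have bias bounded away from zero, and the best nonlinear embedding needs $(\log(1/\varepsilon))^{3+o(1)}$ dimensions.

### 5.2. Sphericity of Graphs

The same arguments give separations for finite graphs that go beyond the volume bound.

**Corollary 3.** *(i) For large $M$, the maximum sphericity of an interval graph on $M$ vertices lies between $c(\log M/\log\log M)^3$ and $C\log^3M$.*

*(ii) For large $k$, there is a graph on at most $2^{Ck^2}$ vertices with dot product dimension at most $k$ and sphericity at least $2^{ck}$.*

By (ii), sphericity is not bounded by any polynomial in the dot product dimension and the logarithm of the number of vertices.

## 6. Conclusion

We have quantified the cost of using a Euclidean distance for pointwise ROC optimization. With a fixed number $K\ge3$ of classes, the required dimension is essentially cubic in $\log(1/\varepsilon)$, and its worst-case dependence on $K$ is exponential. An inner product that retains the norms of the embeddings avoids both costs. The factor $(\log\log(1/\varepsilon))^3$ in Corollary 1 and the constants in Corollary 2 remain to be determined. It would also be interesting to know whether another norm on $\mathbb R^d$ escapes Theorem 3.

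---

# SUPPLEMENTARY MATERIAL

## A. Technical proofs

### A.1. Definitions and standard facts

Given a vector-valued map $u$ on $\mathcal X$, write $U=u(X)$ and $U'=u(X')$. The *weighted error* of an embedding $f$ is
$$\mathcal W(f)=\mathbb E\Big[|\langle U,U'\rangle-1|\cdot\big|S_f(X,X')-\mathbb I\{\langle U,U'\rangle\ge1\}\big|\Big].$$
When $X=U$ has law $\nu$, we write $\mathcal W_\nu(f)$.

The *variance* of a finite family of points is their mean squared distance to their centroid. It equals half the mean squared distance between two independent uniformly chosen members.

We use three standard facts.

**(F1)** A ball of radius $\rho$ in $\mathbb R^k$ contains at most $(1+2\rho/s)^k$ points at mutual distance at least $s$.

**(F2)** If $\xi$ is uniform on the unit sphere of a $k$-dimensional subspace and $\|v\|\le1$, then $\mathbb P\{|\langle\xi,v\rangle|>s\}\le2e^{-ks^2/2}$ (Ball, 1997, Lemma 2.2).

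**(F3)** (Atkinson and Han, 2012, Chapter 2.) Let $k\ge5$ and give $\mathbb S^{k-1}$ its uniform probability measure. Let $\Pi_j$ be the $L^2$ projection onto spherical harmonics of degree $j$. Let $\mathbb E_t$ denote the rotation-invariant average over pairs of unit vectors with $\langle\omega,\omega'\rangle=t$. Then
$$\mathbb E_t[g(\omega)h(\omega')]=\sum_{j\ge0}G_j(t)\langle\Pi_jg,\Pi_jh\rangle .$$
The Gegenbauer polynomials $G_j$ satisfy $G_0=1$, $G_1(t)=t$, and
$$tG_j=(1-q_j)G_{j+1}+q_jG_{j-1},\qquad q_j=\frac j{2j+k-2}.$$
They are also given by $G_j(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\xi)^j$, where $\xi$ is one coordinate of a uniform point of $\mathbb S^{k-2}$. Finally, a polynomial $g$ of degree at most $m$ satisfies $\|g\|_\infty^2\le\binom{k+m}m\|g\|_2^2$ on the sphere.

### A.2. Proof of Theorem 1

The first lemma is a variant of classical bounds on almost orthogonal vectors, proved by the tensor power method (Welch, 1974; Alon, 2009).

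**Lemma 1.** *Let $b\ge20$ be an integer and $d=b^3$. Any $b^{800b+2}$ points of $\mathbb R^d$ at mutual distance greater than 1 have variance at least $1/2+1/b$.*

*Proof.* Suppose not, and put the centroid at the origin. Let $R^2=1/2+2/b$ and $s=400b\le d$. By Markov's inequality, a fraction at least $2/(b+4)\ge1/b$ of the points have norm at most $R$. Map each of these to $(x,\sqrt{R^2-\|x\|^2})/R$. This gives $m\ge b^{2s+1}$ unit vectors in $\mathbb R^{d+1}$, with mutual inner products at most $1-1/(2R^2)\le4/b$.

Let $T$ be the inner product of two of these vectors, drawn independently and uniformly. The Gram matrix of their $s$-th tensor powers has trace $m$ and rank at most $\binom{d+s}s\le(2ed/s)^s\le(b/8)^{2s}$. By Cauchy–Schwarz on its eigenvalues, $\mathbb ET^{2s}\ge(8/b)^{2s}$.

Also $\mathbb ET^{2s+1}\ge0$, since it is the squared norm of an averaged tensor power. Hence
$$(8/b)^{2s+1}\le\mathbb E|T|^{2s+1}\le2\,\mathbb E\max(T,0)^{2s+1}\le2(4/b)^{2s+1}+2/m .$$
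This contradicts $m\ge b^{2s+1}$. ∎

Let $L=9b$, and let $\mathcal T_b$ be the following rooted tree. Nodes of depth less than $L$ have $b$ children. Nodes of depth $L$ have $b^{800b+2}$ children, which are the leaves. The tree has at most $\exp(Cb\log b)$ nodes.

**Lemma 2.** *For $b\ge20$, the nodes of $\mathcal T_b$ cannot be placed in $\mathbb R^{b^3}$ so that siblings are at distance greater than 1 and every internal node is within distance 1 of all the leaves below it.*

*Proof.* Suppose they can. For an internal node $v$, let $x_v$ be its position, and let $\bar x_v$ and $V_v$ be the centroid and variance of the leaves below it. Averaging the squared distances from $x_v$ to these leaves gives
$$\|x_v-\bar x_v\|^2+V_v\le1.\tag{3}$$
Set $e_0=1/b$ and $e_{i+1}=e_i+e_i^2/8$. We claim that $V_v\ge1/2+e_i$ for every $v$ of depth $L-i$. For $i=0$ this is Lemma 1.

Assume the claim for $i<L$, and consider the $b$ children $w$ of a node $v$ of depth $L-i-1$. The points $x_w$ have variance at least $(1-1/b)/2$. By (3), $\|x_w-\bar x_w\|^2\le1/2-e_i$. By the triangle inequality, the standard deviation of the centroids $\bar x_w$ is at least
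$$\sqrt{\tfrac12-\tfrac1{2b}}-\sqrt{\tfrac12-e_i}\ \ge\ \frac{e_i-1/(2b)}{\sqrt2}\ \ge\ \frac{e_i}{2\sqrt2}.$$
The law of total variance gives $V_v\ge1/2+e_i+e_i^2/8$, which proves the claim.

By (3) again, $e_i\le1/2$ for all $i\le L$. Therefore
$$\frac1{e_{i+1}}=\frac1{e_i}-\frac1{8+e_i}\le\frac1{e_i}-\frac19 ,$$
and $1/e_L\le b-L/9=0$, a contradiction. ∎

**Lemma 3.** *Let $u_1,\dots,u_M$ be vectors of norm at most 2, not necessarily distinct, and let $\gamma\in(0,1]$. Let $E^+$ and $E^-$ be sets of pairs of distinct indices, with $\langle u_i,u_j\rangle\ge1+\gamma$ on $E^+$ and $\langle u_i,u_j\rangle\le1-\gamma$ on $E^-$. Suppose that no $M$ points of $\mathbb R^d$ have distances at most 1 on $E^+$ and greater than 1 on $E^-$. If $\mathbb P\{\|U-u_i\|\le\gamma/10\}\ge\pi_0>0$ for all $i$, then every $f:\mathcal X\to\mathbb R^d$ satisfies*
$$\mathcal W(f)\ge\frac{\gamma\pi_0^2}{2M^2}.$$

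*Proof.* Draw $X_1,\dots,X_M$ independently, with $X_i$ distributed as $X$ given $\|U-u_i\|\le\gamma/10$. Each $\langle u(X_i),u(X_j)\rangle$ is within $\gamma/2$ of $\langle u_i,u_j\rangle$. The points $f(X_i)$ always violate one of the distance constraints, so some fixed pair is violated with probability at least $M^{-2}$. Such a violation is an error of weight at least $\gamma/2$. Removing the conditioning costs a factor of at most $\pi_0^{-2}$. ∎

*Proof of Theorem 1.* Put $q=Q-1/K>0$ and $u(x)=(\eta(x)-\mathbf 1/K)/\sqrt q$, which lies in $\mathbf 1^\perp\simeq\mathbb R^{K-1}$. Then $\eta(x,x')-Q=q(\langle u(x),u(x')\rangle-1)$, and (1) gives $\mathcal E_\alpha(S_f)\ge q\,\mathcal W(f)$. By DA, there are a unit vector $z_0$ and a number $s_0\in(0,1/10]$ such that the law of $U$ dominates a positive multiple of Lebesgue measure on the ball of radius $4s_0$ around $z_0$. Constants below may depend on $P$ and $\alpha$.

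If $K=2$, take a star with center $(1+2s_0)z_0$ and $3^d+1$ leaves, all equal to $(1-s_0)z_0$. Let $E^+$ consist of its edges and $E^-$ of the pairs of leaves. By (F1), Lemma 3 applies with $\gamma=s_0/2$, and gives $\mathcal W(f)\ge c\,9^{-d}$.

If $K\ge3$, choose a unit vector $z_1\perp z_0$ and write $z(\theta)=z_0\cos\theta+z_1\sin\theta$. Let $b=\max(20,\lceil d^{1/3}\rceil)$ and $s_\ell=s_0(4b)^{-\ell}$. Assign angles to the internal nodes of $\mathcal T_b$ as follows. The root has angle 0. The children of a node of depth $\ell<L$ and angle $\theta$ have angles $\theta+is_\ell/b$, for $0\le i<b$. The angles below a node of depth $\ell$ then differ from its own by at most $(1-1/b)\sum_{j\ge\ell}s_j\le s_\ell$.

Give an internal node of depth $\ell$ and angle $\theta$ the vector $z(\theta)/\cos(2s_\ell)$. Give each leaf the vector $\cos(s_L)\,z(\theta)$, where $\theta$ is the angle of its parent. With $\gamma=\sin^2s_L$, the inner products satisfy the following bounds.

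- For a node of depth $\ell$ and a leaf below it, the inner product is at least $\cos^2s_\ell/\cos(2s_\ell)\ge1+\gamma$.
- For two internal siblings of depth $\ell$, it is at most $\cos(4s_\ell)/\cos^2(2s_\ell)=1-\tan^2(2s_\ell)\le1-\gamma$.
- For two sibling leaves, it equals $\cos^2s_L=1-\gamma$.

All these vectors lie within $3s_0$ of $z_0$. By Lemma 2, Lemma 3 applies with $\pi_0=c\gamma^{K-1}$. Both $\log M$ and $\log(1/\gamma)$ are at most $Cb\log b$, so $\mathcal W(f)\ge\exp(-Cb\log b)$. ∎

### A.3. Proof of Theorem 2

A graph is *$\Delta$-degenerate* if its vertices can be ordered so that each has at most $\Delta$ earlier neighbors. Such a graph has a proper coloring with $\Delta+1$ colors.

**Lemma 4.** *Consider a $\Delta$-degenerate graph on $M$ vertices, with $\Delta\ge1$, and let $\tau=1/(4\Delta)$. In dimension $\Delta+\lceil300\Delta^2\log(2M)\rceil$, there are unit vectors $v_i$ such that $\langle v_i,v_j\rangle=\tau$ on edges and $|\langle v_i,v_j\rangle|\le2\tau/3$ on the other pairs $i\ne j$.*

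*Proof.* Place the vertices in order. Let $F$ be the span of the vectors of the earlier neighbors of the current vertex. Their Gram matrix is $I+E$, where $E$ has absolute row sums at most $\Delta\tau=1/4$. So some $w\in F$ has inner product $\tau$ with each of them, and is a combination of them with coefficients at most $4\tau/3$ in absolute value. It follows that $\|w\|\le1/3$, and that $|\langle w,v_j\rangle|\le4\Delta\tau^2/3=\tau/3$ for every earlier non-neighbor $j$.

By (F2) and a union bound, some unit vector $\xi\in F^\perp$ satisfies $|\langle\xi,v_j\rangle|\le\tau/3$ for all earlier $j$. Assign $w+\sqrt{1-\|w\|^2}\,\xi$ to the current vertex. ∎

**Lemma 5.** *Let $u:\mathcal X\to\mathbb R^k$ be bounded and measurable, and partition $\mathcal X$ into $M$ measurable cells. Call two distinct cells adjacent if they contain points $x,x'$ with $\langle u(x),u(x')\rangle\ge1$. Suppose that this graph is $\Delta$-degenerate, with $\Delta\ge1$. Then there is an embedding $f$ of constant norm, in dimension at most $k+C\Delta^2\log(2M)$, such that*
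$$S_f(x,x')=1\iff\langle u(x),u(x')\rangle\ge1\ \text{ or }\ x,x'\text{ lie in the same cell}.$$

*Proof.* Take the vectors $v_i$ of Lemma 4, a proper coloring $\chi$ of the cells, and an orthonormal basis $\mathbf e_1,\dots,\mathbf e_{\Delta+1}$. Let $R\ge\sup\|u\|$ and $\delta>0$. For $x$ in cell $i$, put
$$g(x)=\Big(v_i,\ \sqrt\delta\,u(x),\ \sqrt{\delta(R^2-\|u(x)\|^2)}\ \mathbf e_{\chi(i)}\Big).$$
On adjacent cells, $\langle g(x),g(x')\rangle=\tau+\delta\langle u(x),u(x')\rangle$. On distinct non-adjacent cells this inner product is at most $2\tau/3+\delta R^2$, and within a cell it is at least $1-\delta R^2$. For small $\delta$, the rule $\langle g(x),g(x')\rangle\ge\tau+\delta$ is therefore the required one. Since $\|g\|$ is constant, it equals $S_f$ for a multiple $f$ of $g$. ∎

*Proof of Theorem 2.* Put $\alpha'=(1-\varepsilon/2)\alpha$. The rule $(1-\varepsilon/2)S^*_\alpha$ has false positive rate $\alpha'$, so $\mathrm{ROC}^*(\alpha')\ge\mathrm{ROC}^*(\alpha)-\varepsilon/2$. In this proof, $Q$ is the threshold at level $\alpha'$.

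Split $\mathcal X$ into $m=\lceil1/t\rceil$ *buckets* of equal probability. Accepting additional pairs within buckets raises $R^-$ by at most $t/(1-p)\le\alpha-\alpha'$, and does not lower $R^+$. It therefore suffices to realize, up to such additional pairs, a rule that is $\varepsilon/2$-optimal at level $\alpha'$.

*The bound $K+m$.* Map a point $x$ of bucket $i$ to $(\eta(x),\sqrt{1-\|\eta(x)\|^2}\,\mathbf e_i)$, and threshold the inner product at $Q$. This realizes $S^*_{\alpha'}$ up to additional pairs within buckets.

*Two classes.* With $s(x)=2\eta_1(x)-1$, the rule $S^*_{\alpha'}$ is $s(x)s(x')\ge2Q-1$. Let $\rho=\sqrt{\max(2Q-1,0)}$. Take as cells the set $\{s\ge\rho\}$, the rest of $\{s\le-\rho\}$, and the intersections of $\{|s|<\rho\}$ with the buckets. All pairs within each of the first two cells are accepted, and no pair within $\{|s|<\rho\}$ is. Lemma 5 applies with $u=\eta/\sqrt Q$, $\Delta=2$ and $M\le m+2$.

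The remaining bound is proved in two steps.

*Step 1: removing the finest scales.* Let $u_0=\eta/\sqrt Q$ and $A=\{x:1\le\|u_0(x)\|\le e^t\}$. Choose sets $A_\theta$, for $\theta\in[0,1]$, increasing from $\emptyset$ to $A$ with continuously varying probability. Let $u$ equal $e^{2t}u_0$ on $A_\theta$, $e^{-2t}u_0$ on $A\setminus A_\theta$, and $u_0$ elsewhere. Then $\|u\|$ never lies in $[1,e^t]$.

The false positive rate of $\tilde S=\mathbb I\{\langle u(x),u(x')\rangle\ge1\}$ is continuous in $\theta$. It is at most $\alpha'$ at $\theta=0$ and at least $\alpha'$ at $\theta=1$. Choose $\theta$ so that it equals $\alpha'$. Wherever $\tilde S\ne S^*_{\alpha'}$, we have
$$|\eta(x,x')-Q|\le(e^{4t}-1)\,\eta(x,x')\le8t\,\eta(x,x').$$
Moreover, $\alpha'(1-p)=\mathbb E[(1-\eta)S^*_{\alpha'}]\le1-Q$. By (1),
$$\mathrm{ROC}^*(\alpha')-R^+(\tilde S)\le\frac{8t}{1-Q}\le\frac{16t}{\alpha(1-p)}=\frac\varepsilon2 .$$

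*Step 2: the cells.* Write $\bar u=u/\|u\|$. Then $\tilde S(x,x')=1$ if and only if
$$\tfrac12\|\bar u(x)-\bar u(x')\|^2\le1-\frac1{\|u(x)\|\,\|u(x')\|}.\tag{4}$$
Let $L=\lceil\log_4(2/t)\rceil$. Give $x$ level $\ell\in\{0,\dots,L-1\}$ if $4^{-\ell-1}<1-1/\|u(x)\|\le4^{-\ell}$, and level $L$ if $\|u(x)\|<1$. Every point receives a level, because $1-e^{-t}\ge t/2\ge4^{-L}$.

For each $\ell\le L$, take a maximal $2^{-\ell-2}$-separated subset of $\mathbb S^{K-1}$, whose elements we call centers. Group the points of level $\ell$ according to the center nearest to $\bar u(x)$. At level $L$, split these groups further by bucket. By (F1), the number $M$ of resulting cells is at most $(L+m)(1+2^{L+3})^K$, so $\log(2M)\le CKL$.

Within a cell of level $\ell<L$, the left side of (4) is at most $4^{-\ell-1}/2$ and the right side exceeds $4^{-\ell-1}$. Thus $\tilde S$ already accepts all pairs in such a cell. It accepts no pair of points of level $L$.

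Suppose now that two cells of levels $\ell\le\ell'$ are adjacent. Then $\ell<L$, and the right side of (4) is at most $1-(1-4^{-\ell})^2\le2\cdot4^{-\ell}$. The two centers are therefore within distance $2.5\cdot2^{-\ell}$. By (F1), a cell of level $\ell'$ has at most $21^K$ neighbors at each level $\ell\le\ell'$. Ordering the cells by level shows that the graph is $21^KL$-degenerate.

Lemma 5 now realizes $\tilde S$, up to additional pairs within buckets, in dimension at most $CK\,441^KL^3\le C\,500^K\log^3(1/t)$. ∎

### A.4. Proof of Theorem 3

Until Lemma 7, $k$ exceeds a sufficiently large absolute constant. Set
$$H=2^{22},\qquad m=\lfloor k/H^6\rfloor,\qquad N=3m,\qquad\delta=16^{-k}.$$
Note that $\delta\le2^{-k}\le(2/H)^N$. Let $y_a=H(1+a/N)$ for $0\le a\le N$. Let $\nu$ be the uniform mixture of the uniform laws on the spheres of radii $\sqrt{y_a}$ in $\mathbb R^k$.

**Proposition 1.** *If $d\le2^m$, every measurable $f:\mathbb R^k\to\mathbb R^d$ satisfies $\mathcal W_\nu(f)>\delta^4$.*

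We first collect some estimates. Define $g_j(y)=y^jG_j(1/y)$, a polynomial of degree at most $j$ with $g_j(1)=1$.

**Lemma 6.** *(i) For all $j$, $|G_j'|\le7$ on $[0,1/2]$.*

*(ii) If $i\le N$, $j\ge i$ and $0\le t\le1/H$, then $|G_j(t)|\le2(2/H)^i$.*

*(iii) If $j\le N$ and $0\le y\le2H^{5/2}$, then $g_j(y)>0$ and*
$$\frac{g_j(y)}{g_N(y)}=\sum_{i\ge0}\psi_{j,i}\,y^{2i}\le2^N,$$
*where the coefficients satisfy $\psi_{j,i}\ge0$ and $\psi_{j,0}\ge2^{-N}$.*

*Proof.* Let $\zeta=t+\mathrm i\sqrt{1-t^2}\,\xi$, as in (F3). We have $1-|\zeta|^2=(1-t^2)(1-\xi^2)$ and $|\partial_t\zeta|\le(1-t^2)^{-1/2}$. Also $j|\zeta|^{j-1}\le2/(1-|\zeta|^2)$ and $\mathbb E(1-\xi^2)^{-1}=(k-3)/(k-4)\le2$. Hence $|G_j'|\le4(3/4)^{-3/2}<7$, which is (i).

For (ii), we always have $|\zeta|\le1$, and $|\zeta|\le2/H$ unless $|\xi|>1/H$. By (F2), this event has probability at most $2e^{-(k-1)/(2H^2)}\le(2/H)^N$.

For (iii), the recurrence reads $g_j=(1-q_j)g_{j+1}+q_jy^2g_{j-1}$, with $g_0=g_1=1$. The ratios $\phi_j=g_j/g_{j+1}$ therefore satisfy
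$$\phi_0=1,\qquad\phi_j=\frac{1-q_j}{1-q_jy^2\phi_{j-1}}.$$
In the stated range, $q_jy^2\le4H^5N/k\le1/4$. By induction, each $\phi_j$ is a convergent power series in $y^2$ with nonnegative coefficients, constant term at least $1/2$, and sum at most 2. The claim follows from $g_j/g_N=\phi_j\cdots\phi_{N-1}$. ∎

*Proof of Proposition 1.* Suppose that $\mathcal W_\nu(f)\le\delta^4$. All points below lie in the support of $\nu$.

*Step 1: reduction to a bounded embedding.* Call $u$ bad if
$$\nu\{u':\langle u,u'\rangle\ge2,\ \|f(u)-f(u')\|>1\}>\delta^2,$$
and good otherwise. By Markov's inequality, the bad points have mass at most $\delta^2$. For a unit vector $z$, let $\Gamma(z)$ be the set of points whose direction is within distance $1/8$ of $z$. By (F1) and rotation invariance, $\nu(\Gamma(z))\ge17^{-k}>2\delta^2$.

Let $u,u'$ be good points with directions $z_0,z_3$. Choose unit vectors $z_1,z_2$ with $\langle z_i,z_{i+1}\rangle\ge1/2$ for $i=0,1,2$. Points of $\Gamma(z_i)$ and $\Gamma(z_{i+1})$ have inner product at least $H/4\ge2$. So there is a good $u_1\in\Gamma(z_1)$ with $\|f(u_1)-f(u)\|\le1$. There is then a point $u_2\in\Gamma(z_2)$ whose image is within distance 1 of both $f(u_1)$ and $f(u')$. Hence $\|f(u)-f(u')\|\le3$.

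Translate $f$ so that it vanishes at one good point, and redefine it as zero at the bad points. The modified map has norm at most 3 everywhere.

*Step 2: boundary pairs are at distance almost 1.* Let $t_{ab}=(y_ay_b)^{-1/2}\in[1/(2H),1/H]$. Consider the probability that the original $S_f$ errs, given that the squared radii are $y_a,y_b$ and the directions have inner product $t$. This probability is at most $\delta$ at some points
$$t^-_{ab}\in[t_{ab}-2\delta,\,t_{ab}-\delta],\qquad t^+_{ab}\in[t_{ab}+\delta,\,t_{ab}+2\delta].$$
Indeed, the inner product of two uniform directions has density at least $2^{-k}$ on $[0,1/2]$, and errors in these intervals have weight at least $\delta$. Failure on either interval would give $\mathcal W_\nu(f)\ge(N+1)^{-2}2^{-k}\delta^3>\delta^4$.

The modification in Step 1 raises each conditional error probability by at most $2(N+1)\delta^2\le\delta$. From now on, $f$ denotes the modified map.

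Write $f_a(\omega)=f(\sqrt{y_a}\,\omega)$, $c_{a,j}=\Pi_jf_a\in L^2(\mathbb S^{k-1};\mathbb R^d)$, and $A_a=\|f_a\|_2^2\le9$. Let $D_{ab}=\|f_a(\omega)-f_b(\omega')\|^2\in[0,36]$. By (F3),
$$\Lambda_{ab}(t):=\mathbb E_tD_{ab}=A_a+A_b-2\sum_jG_j(t)\langle c_{a,j},c_{b,j}\rangle .\tag{5}$$
By Lemma 6(i), $\Lambda_{ab}$ is 126-Lipschitz on $[0,1/2]$. The choice of $t^\pm_{ab}$ gives $\Lambda_{ab}(t^-_{ab})\ge1-2\delta$ and $\Lambda_{ab}(t^+_{ab})\le1+72\delta$. Hence $\Lambda_{ab}=1+O(\delta)$ between these two points. Using $|D-1|=D-1+2\max(1-D,0)$, we conclude that
$$|\Lambda_{ab}(t_{ab})-1|\le C\delta,\qquad\mathbb E_{t^-_{ab}}|D_{ab}-1|\le C\delta .\tag{6}$$

*Step 3: high angular frequencies are negligible.* Fix $a$, and put $t=t^-_{aa}$ and $\gamma=2(2/H)^m$. Let $T=\sum_jG_j(t)\Pi_j$. By Lemma 6, $G_j(t)>0$ for $j\le m$ and $|G_j(t)|\le\gamma$ for $j>m$. Thus every scalar function $h$ satisfies
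$$\langle h,Th\rangle\ge(\mathbb Eh)^2-\gamma\|h\|_2^2 .$$

Let $\varphi_1,\dots,\varphi_d$ be the coordinates of $f_a$. Fix $i$ and let $w=\sum_{j>m}\Pi_j\varphi_i$. Then $\|Tw\|_2\le\gamma\|w\|_2$ and $\mathbb E[w\varphi_i]=\|w\|_2^2$. Since $\sum_l\varphi_l^2\le9$, expanding $D_{aa}$ gives
$$\begin{aligned}\mathbb E_t\big[w(\omega)w(\omega')(D_{aa}-1)\big]&=\Big\langle\Big(2\sum_l\varphi_l^2-1\Big)w,\ Tw\Big\rangle-2\sum_l\langle w\varphi_l,T(w\varphi_l)\rangle\\&\le35\gamma\|w\|_2^2-2\|w\|_2^4 .\end{aligned}$$
The last assertion of (F3), applied to $\varphi_i-w$, gives $\|w\|_\infty\le6\cdot2^k$. By (6), the left side above is therefore at least $-C4^k\delta=-C4^{-k}$. It follows that $\|w\|_2^2\le C(\gamma+2^{-k})\le C\gamma$. Summing over the $d\le2^m$ coordinates yields
$$\sum_{j>m}\|c_{a,j}\|_2^2\le C(4/H)^m=C\,2^{-20m}.\tag{7}$$
This is the only place where the bound on $d$ is used.

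*Step 4: the dependence on the radius is almost polynomial.* Put $v_{a,j}=y_a^{-j/2}c_{a,j}$. By (5), (6) and Lemma 6(ii),
$$2\sum_{j\le N}g_j(\sqrt{y_ay_b})\,\langle v_{a,j},v_{b,j}\rangle=A_a+A_b-1+O\big((2/H)^N\big).$$
Divide by $g_N(\sqrt{y_ay_b})$ and apply Lemma 6(iii):
$$2\sum_{j\le N}\sum_{i\ge0}\psi_{j,i}\,\langle y_a^iv_{a,j},\,y_b^iv_{b,j}\rangle=(A_a+A_b-1)\sum_{i\ge0}\psi_{0,i}\,y_a^iy_b^i+O\big((4/H)^N\big).\tag{8}$$

Let $(\sigma_a)$ be the coefficients of a finite difference of order $m+1$, supported on any $m+2$ consecutive indices in $\{0,\dots,N\}$. Then $\sum_a|\sigma_a|=2^{m+1}$, and $\sum_a\sigma_ay_a^i=0$ for $i\le m$. Multiply (8) by $\sigma_a\sigma_b$ and sum over $a,b$.

On the left, each pair $(j,i)$ contributes a nonnegative multiple of a squared norm. We keep only the terms with $i=0$ and $j\le m$. On the right, the terms with $i\le m$ vanish. The other terms of the series contribute at most
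$$C4^m\sum_{i>m}\psi_{0,i}(2H)^{2i}\le C4^mH^{-3m}\sum_{i\ge0}\psi_{0,i}(2H^{5/2})^{2i}\le C4^m(2/H)^N .$$
Since $\psi_{j,0}\ge2^{-N}$, we obtain
$$\sum_{j\le m}\Big\|\sum_a\sigma_av_{a,j}\Big\|_2^2\le C\,2^N4^m(4/H)^N=C\,2^{11m}H^{-3m}.\tag{9}$$

For $j\le m$, let $\tilde v_j(y)$ be the $L^2$-valued polynomial of degree at most $m$ with $\tilde v_j(y_a)=v_{a,j}$ for $0\le a\le m$. The sequence $r_a=(v_{a,j}-\tilde v_j(y_a))_{j\le m}$ vanishes for $a\le m$, and (9) bounds its differences of order $m+1$. Summing $m+1$ times shows that $\|r_a\|$ is at most $\binom a{m+1}\le2^N$ times the largest of these differences. With $\tilde c_{a,j}=y_a^{j/2}\tilde v_j(y_a)$, it follows that for all $a\le N$,
$$\Big(\sum_{j\le m}\|c_{a,j}-\tilde c_{a,j}\|_2^2\Big)^{1/2}\le C(2H)^{m/2}\,2^{3m}\,2^{11m/2}H^{-3m/2}=C\,2^{-13m}.\tag{10}$$

*Step 5: extrapolation.* Define
$$\Psi(y)=2\sum_{j\le m}\|\tilde v_j(y)\|_2^2\,\big(y^j-g_j(y)\big).$$
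This is a polynomial of degree at most $3m=N$, and $\Psi(1)=0$. At the nodes we have
$$\Psi(y_a)=2\sum_{j\le m}\|\tilde c_{a,j}\|_2^2\big(1-G_j(t_{aa})\big),\qquad\Lambda_{aa}(t_{aa})=2\sum_{j\ge0}\|c_{a,j}\|_2^2\big(1-G_j(t_{aa})\big).$$
By (6), (7) and (10), $|\Psi(y_a)-1|\le C2^{-13m}$ for $0\le a\le N$. We now apply Lagrange interpolation to $\Psi-1$, using $|1-y_b|\le2H$ and $|y_a-y_b|=H|a-b|/N$:
$$1=|\Psi(1)-1|\le C2^{-13m}\sum_{a=0}^N\frac{(2N)^N}{a!\,(N-a)!}\le C2^{-13m}(4e)^{3m}\le C2^{-2m}.$$
This is false for large $k$. ∎

It remains to turn $\nu$ into a classification problem at the prescribed level.

**Lemma 7.** *Let $\alpha\in(0,1/3]$, $k\ge1$ and $K\ge2k$. Let $\nu$ be any orthogonally invariant law on $\{u\in\mathbb R^k:1/2\le\|u\|\le2k\}$ whose first coordinate has a bounded density. There is a distribution $P$ with $K$ equally likely classes that satisfies assertions 1 and 2 of Theorem 3, and for which every $f$ obeys*
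$$\mathcal E_\alpha(S_f)\ge c\,\alpha^2k^{-3}\,\mathcal W_\nu(f).$$

*Proof.* Let $\nu_r$ be the uniform law on $\{r\le\|u\|\le2r\}$. Fix an absolute constant $C_1\ge1$ such that, for $r=C_1k$, two independent points of law $\nu_r$ have inner product at least 1 with probability at least $0.49$. This is immediate for $k=1$. For $k\ge2$, it is possible because the inner product of two uniform directions has density $O(\sqrt k)$ on $[0,1/2]$.

Let $X$ have law $\frac\alpha4\nu+(1-\frac\alpha4)\nu_r$, where $r\in(0,C_1k]$ is chosen below. Put $R=20C_1k$ and $l=\lfloor K/(2k)\rfloor$. For each coordinate $i$ and each sign, give $l$ classes the posterior probability $(1\pm x_i/R)/K$. Give the remaining classes the posterior probability $1/K$. By symmetry the classes are equally likely, so $p=1/K$. Moreover,
$$\eta(x,x')=\frac{1+\rho\langle x,x'\rangle}K,\qquad\rho=\frac{2l}{KR^2}\in\Big[\frac1{2kR^2},\frac1{R^2}\Big].$$
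The norm of $X$ is bounded away from zero, so $\eta(x,X')$ has a density bounded uniformly over the support of $X$. Hence $\eta(X,X')$ has no atom, and NA holds for every exponent less than 1.

The ratio $(1-\eta(x,x'))/(1-p)$ lies in $[0.99,1.01]$. The false positive rate of $\mathbb I\{\langle x,x'\rangle\ge1\}$ is continuous in $r$. For small $r$ it is at most $1.01(\alpha/4)^2<\alpha$. For $r=C_1k$ it is at least $0.99\cdot(11/12)^2\cdot0.49>1/3$. Choose $r$ so that it equals $\alpha$, with threshold $Q=(1+\rho)/K$. Keeping in (1) only the pairs drawn from $\nu\otimes\nu$ gives $\mathcal E_\alpha(S_f)\ge\rho(\alpha/4)^2\,\mathcal W_\nu(f)$. ∎

*Proof of Theorem 3.* Apply Lemma 7 to the law of Proposition 1. For large $k$ we have $m\ge k/(2H^6)=2^{-133}k$, and $ck^{-3}2^{-16k}\ge2^{-17k}$. ∎

### A.5. Proofs of the corollaries

*Corollary 1.* The upper bounds are given by Theorem 2. The lower bounds follow from (2) by solving the inequalities of Theorem 1 for $d$. ∎

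*Corollary 2.* The upper bound follows from Theorem 2, since $t\ge\alpha\varepsilon/64$ and $K\le1/\varepsilon$.

For the lower bound, first apply Lemma 7 with $k=1$ and $\nu$ uniform on $\{1/2\le|u|\le2\}$. The star in the proof of Theorem 1 gives $\mathcal W_\nu(f)\ge c\,9^{-d}$. Hence $D(K,\varepsilon)\ge c\log(1/\varepsilon)$ for small $\varepsilon$, uniformly in $K\ge2$.

Next let $k=\lfloor\min\{K/2,\ \log_2(1/\varepsilon)/18\}\rfloor$. For small $\varepsilon$ we have $\alpha^22^{-17k}>\varepsilon$. If $k\ge k_0$, Theorem 3 gives $D(K,\varepsilon)\ge2^{ck}$. If $k<k_0$, this inequality follows from the first bound. The larger of the two bounds has the stated order. ∎

*Corollary 3.* (i) Join each node of $\mathcal T_b$ to all its ancestors. The resulting graph is represented by nested intervals and has at most $\exp(Cb\log b)$ vertices. By Lemma 2, its sphericity exceeds $b^3$. Take $b=\lfloor c\log M/\log\log M\rfloor$ and add isolated vertices to obtain the lower bound.

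For the upper bound, every interval graph has dot product dimension at most 2 (Fiduccia et al., 1998). Given $M$ closed intervals, choose a median of their endpoints. The intervals containing it form a clique, which we take as a cell. At most half of the intervals lie entirely on either side, and we recurse on both sides. The only earlier cells adjacent to a given cell are its ancestors in the recursion, of which there are at most $\log_2M$. Since all cells are cliques, Lemma 5 gives an exact representation in dimension $C\log^3M$.

(ii) With the notation of Section A.4, take a $\delta^4/H$-net of the support of $\nu$, contained in that support. By (F1), it can be chosen with at most $2^{Ck^2}$ points. Join two of them when their inner product is at least 1.

Suppose this graph has a distance representation in $\mathbb R^d$. Extend it to the support of $\nu$ by sending each point to the image of a nearest net point. Pairs that share a net point are correctly accepted. Any other error has weight at most $2\sqrt{2H}\,\delta^4/H\le\delta^4$. Proposition 1 then gives $d>2^m$. ∎
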